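\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathrsfs}
\newtheorem{Def}{Definition}
\newtheorem{Eg}{Example}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\ld}{\lambda}

\begin{document}
\title{Similarity-Based Supervisory Control for Regular Specifications: Complexity, Critical Tolerance, and Finite-State Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A specification is $\ld$-controllable if some controllable language lies within distance $\ld$ of it. Cao and Ying gave a test of this property for finite specifications, and proved nonconstructively that prefix closed $\ld$-controllable specifications have Pareto optimal supervisors. We strengthen both results for finite plants, regular specifications, and rational event metrics. For rational $\ld$, deciding $\ld$-controllability is shown to be EXPSPACE-complete. The infimum $\ld^*$ of the feasible tolerances is rational and computable. For prefix closed specifications, a finite-state Pareto optimal supervisor of explicitly bounded size exists whenever $\ld>\ld^*$. At $\ld=\ld^*$ a computable one exists, but a finite-state one may not, and its existence is undecidable.
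\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the supervisory control theory of Ramadge and Wonham \cite{RW87,RW89}, a discrete event system (DES) and its specification are described by languages, and controllability determines whether a supervisor can enforce the specification exactly. When it cannot, the control objective has to be relaxed. Chen and Lafortune \cite{CL91} did so by admitting some blocking, and Lafortune and Lin \cite{LL91} by separating desired behavior from tolerated behavior.

Cao and Ying \cite{CY06} proposed a quantitative relaxation. A metric on events induces a discounted metric on strings, and then a Hausdorff metric on languages. A language $K$ is called $\ld$-controllable if it is within distance $\ld$ of a controllable language, which is called a realization of $K$. They characterized $\ld$-controllability by means of the $\ld$-ball about $K$ and derived a test for finite $K$, leaving open the problem of a more general algorithm. They also proved that a prefix closed $K$ has a Pareto optimal realization exactly when it is $\ld$-controllable. That proof uses Zorn's lemma. It does not tell whether an optimal supervisor can be implemented, even when the plant and the specification are finite automata.

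Several lines of research bear on these questions. Boker and Henzinger \cite{BH14} determinized complete discounted-sum automata with an integral discount factor by recording finitely many ``gaps.'' Bansal, Chaudhuri, and Vardi \cite{BCV22} proved that inclusion of discounted-sum automata is PSPACE-complete for such factors; see \cite{BGRRV26} for a recent development. We use the gap technique. Together with the criterion of \cite{CY06}, it gives decidability for regular languages fairly directly, although the control problem turns out to be strictly harder than inclusion. Our lower bounds draw on the hardness of projecting an intersection of automata \cite{F80,MY19} and on a coloring theorem of Barcel\'o, Figueira, and Morvan \cite{BFM23}. Closest achievable behaviors have been studied for probabilistic DES under a different distance \cite{PL12}, and an asymptotic Hausdorff distance between languages appears in \cite{FM26}. The ``similarity control'' of \cite{WZ26} concerns simulation relations and is a separate problem. To our knowledge, the two results of \cite{CY06} have remained the best available for their setting.

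Our aim is to settle both questions for a finite plant, a regular specification, and a rational event metric. We first prove that $\ld$-controllability, for rational $\ld$, is EXPSPACE-complete. Next, we show that the critical tolerance $\ld^*$, the infimum of the feasible values of $\ld$, is a computable rational number. Our main result concerns prefix closed specifications. For every $\ld>\ld^*$ there is a finite-state Pareto optimal supervisor, and we bound its size. For $\ld=\ld^*$ there is a computable Pareto optimal supervisor, but all Pareto optimal supervisors may need infinite memory, and no algorithm decides when this happens.

Section II fixes the notation and states the results that we quote. Section III treats $\ld$-controllability and the critical tolerance, and Section IV treats optimal supervisors. An example is worked out in Section V, and Section VI discusses what remains open.

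\section{Preliminaries}
Let $E$ be a finite event set, partitioned into controllable events $E_c$ and uncontrollable events $E_{uc}$. For $s\in E^*$, let $l(s)$ be its length and $s[n]$ its prefix of length $\min\{n,l(s)\}$. The empty string is $\epsilon$, and $E^{\le n}$ is the set of strings of length at most $n$. A language $M$ is {\it closed} if it equals its prefix closure $\overline M$.

The plant is a deterministic automaton $G=(Q,E,\delta,q_0)$ generating $L=L(G)$. A language $M\subseteq L$ is {\it controllable} if $\overline ME_{uc}\cap L\subseteq\overline M$. The closed-loop languages $L(S/G)$ of supervisors $S$ are exactly the nonempty closed controllable sublanguages of $L$ \cite{RW87}. We say that $S$ is {\it finite-state, with $k$ states}, if $L(S/G)$ is generated by a deterministic finite automaton (DFA) with $k$ states.

We write $M^\uparrow$ for the supremal controllable sublanguage of $M$. The infimal closed controllable superlanguage of $M$ is $M^\downarrow=\overline ME_{uc}^*\cap L$ \cite{LC90}. If $M$ is closed, then $M^\uparrow=\{t\in M:\{t\}^\downarrow\subseteq M\}$, which is closed. A DFA for $M^\uparrow$ can be computed in polynomial time from DFAs for $L$ and $M$ \cite{WR87,RW89}.

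Let $d:E\times E\to[0,1]$ be a metric, and put $d(e,\epsilon)=d(\epsilon,e)=1$ for $e\in E$. Following \cite{CY06}, define
$$d(s,t)=\sum_{i=1}^{\max\{l(s),l(t)\}}2^{-i}d(s_i,t_i),$$
where the shorter string is padded with $\epsilon$. We call $d(s_i,t_i)$ the {\it cost} at position $i$. This metric satisfies
\begin{equation}\label{trunc}
d(s,s[n])<2^{-n},\qquad d(s[n],t[n])\le d(s,t).
\end{equation}
For nonempty $M\subseteq L$ and $s\in L$, the infimum $d(s,M)=\inf_{t\in M}d(s,t)$ is attained \cite[Lemma 1]{CY06}. If $M$ is closed, then by (\ref{trunc}) it is attained at some $t$ with $l(t)\le l(s)$. For $\ld\in[0,1]$, put
$$B(M,\ld)=\{t\in L:d(s,t)\le\ld\mbox{ for some }s\in M\}.$$
Throughout, the specification $K\subseteq L$ is nonempty.

\begin{Def}
A {\it $\ld$-realization} of $K$ is a controllable language $N\subseteq L$ such that $N\subseteq B(K,\ld)$ and $K\subseteq B(N,\ld)$. If one exists, $K$ is {\it $\ld$-controllable}. The {\it critical tolerance} of $K$ is
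$$\ld^*=\inf\{\ld\in[0,1]:K\mbox{ is $\ld$-controllable}\}.$$
\end{Def}

The two inclusions say that $N$ is nonempty and has Hausdorff distance at most $\ld$ from $K$. So this is the $\ld$-controllability of \cite{CY06}: the empty language could serve only for $\ld=1$, where $L$ serves too. By \cite[Theorem 1 and Proposition 3]{CY06}, $K$ is $\ld$-controllable if and only if
\begin{equation}\label{crit}
K\subseteq B\big(B(K,\ld)^\uparrow,\ld\big),
\end{equation}
and then $B(K,\ld)^\uparrow$ is the largest $\ld$-realization. If $K$ is closed, then so is $B(K,\ld)$ by (\ref{trunc}), and hence the closure of a $\ld$-realization is again one.

An instance is {\it regular} if $G$ is finite and $K$ is accepted by a given DFA $H$. Rational numbers are written in binary.

We quote two further results. The first is B\"uchi's theorem \cite{B62}: the monadic second-order (MSO) theory of $(\mathbb N,<)$ is decidable, and for each satisfiable formula one can compute an ultimately periodic assignment satisfying it.

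For the second, a relation on words is {\it automatic} if a finite automaton recognizes it when the two words, padded to equal length, are read in parallel. By \cite[Theorem 4.4]{BFM23}, the following {\it regular $2$-colorability} problem is complete for the recursively enumerable (r.e.) sets. Given a regular language $U$ and an automatic relation $R\subseteq U\times U$, is there a map $\chi:U\to\{0,1\}$ with regular color classes such that $\chi(v)\ne\chi(v')$ for all $(v,v')\in R$? By coding letters as blocks of equal length, we may assume that $U\subseteq\{0,1\}^*$.

\section{Metric Controllability of Regular Languages}
We first describe balls by automata. The construction is the gap construction of \cite{BH14}, arranged so that the digits of $\ld$ are read as a second input.

Suppose that $d$ is rational, and let $D$ be a positive integer such that $Dd(e,e')$ is an integer for all events $e,e'$. For real $\ld\in[0,1]$, define the sequence $\beta(\ld)$ by
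$$\beta_0=\lfloor D\ld\rfloor,\qquad \beta_i=\lfloor2^iD\ld\rfloor-2\lfloor2^{i-1}D\ld\rfloor\in\{0,1\}\quad(i\ge1).$$
Write $\langle x\rangle=\max\{-1,\min\{D,x\}\}$, and associate with strings $s,t$ the integers
\begin{equation}\label{reg}
r_0=\beta_0,\qquad r_i=\langle2r_{i-1}+\beta_i-Dd(s_i,t_i)\rangle.
\end{equation}

\begin{Lem}\label{Lball}\

1) We have $d(s,t)\le\ld$ if and only if $r_k\ge0$, where $k=\max\{l(s),l(t)\}$.

2) Let $M\subseteq L$ be accepted by a DFA with $h$ states. One can construct a deterministic transition system over $E\times\{0,1\}$, independent of $\ld$, with a set $Y$ of $(D+2)^{h+1}$ states and the following property. Start it in a state determined by $\beta_0$. For $t\in L$ of length $k$, let $y_t$ be the state reached on $(t_1,\beta_1)\cdots(t_k,\beta_k)$. Then $y_t$ and $\beta_{k+1},\ldots,\beta_{k+h}$ effectively determine whether $t\in B(M,\ld)$.
\end{Lem}
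\begin{IEEEproof}
1) The integers $R_i=\lfloor2^iD\ld\rfloor-\sum_{j\le i}2^{i-j}Dd(s_j,t_j)$ satisfy (\ref{reg}) without the brackets, and $d(s,t)\le\ld$ if and only if $R_k\ge0$. Moreover, $R_{i-1}\le-1$ implies $R_i\le-1$, and $R_{i-1}\ge D$ implies $R_i\ge D$. Hence $r_i=\langle R_i\rangle$ by induction.

2) Let $X$ be the state set of the DFA, and let $Y$ consist of all maps $X\cup\{\bot\}\to\{-1,\ldots,D\}$. Let $y_t(x)$ be the largest $r_k$ over the strings $s$ of length $k$ that lead to $x$. Let $y_t(\bot)$ be the largest $r_k$ over the strings $s\in M$ shorter than $t$. Empty maxima are $-1$.

The update (\ref{reg}) is monotone in $r_{i-1}$ and preserves $-1$. So the successor $y'$ of $y$ on input $(e,b)$ is given by
\begin{align*}
y'(x')&=\max\{\langle2y(x)+b-Dd(a,e)\rangle:x\xrightarrow{a}x'\},\\
y'(\bot)&=\max\{\langle2y(x)+b-D\rangle:x=\bot\mbox{ or $x$ is accepting}\}.
\end{align*}
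Each letter of $s$ beyond position $k$ has cost $1$, so only a shortest accepted continuation from each state matters. By 1), we have $t\in B(M,\ld)$ exactly in the following two cases. Either $y_t(\bot)\ge0$, or some $x$ reaches an accepting state in $j$ steps, $0\le j<h$, and $y_t(x)$ is still nonnegative after $j$ further updates of cost $1$.
\end{IEEEproof}

If $\ld$ is rational, we choose $D$ so that $D\ld$ is an integer. Then $\beta_i=0$ for $i\ge1$, and for finite $G$ the lemma gives a DFA for $B(M,\ld)$ with at most $|Q|(D+2)^{h+1}$ states. This makes (\ref{crit}) decidable. The next theorem gives the exact cost.

\begin{Thm}\label{Tcomp}
For regular instances with rational $d$ and $\ld$, deciding $\ld$-controllability is EXPSPACE-complete. It remains EXPSPACE-hard for closed $K$, for $\ld=1/3$, and for one fixed choice of $E$, $E_{uc}$, and $d$.
\end{Thm}

The lower bound requires two lemmas. The first, which is used again in Section IV, shows that at $\ld=1/3$ the metric can impose a constraint at every position, in spite of the discounting.

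Let $E_1$ and $E_2$ be disjoint alphabets, and assign to each $a\in E_1$ a set $\rho(a)\subseteq E_2$. We say that $t\in E_2^*$ {\it matches} $s\in E_1^*$ if $l(t)=l(s)$ and $t_i\in\rho(s_i)$ for all $i$. Put $E=E_1\cup E_2\cup\{z\}$, where $z$ is new. For distinct events define
$$d(e,e')=\begin{cases}
1/3,&\mbox{if $\{e,e'\}=\{a,b\}$ with $a\in E_1$ and $b\in\rho(a)$},\\
2/3,&\mbox{if $e,e'\in E_1$ or $e,e'\in E_2$},\\
1,&\mbox{otherwise.}
\end{cases}$$
The triangle inequality could fail only for sides $1/3,1/3,1$. But two events at distance $1/3$ from a third lie in the same $E_j$, so $d$ is a metric.

Let the events of $E_1$ be controllable and let $z$ be uncontrollable. The events of $E_2$ may be of either kind. Given nonempty closed languages $K\subseteq E_1^*$ and $P\subseteq E_2^*$, the {\it matching instance} $(K,P)$ has specification $K$ and plant language
$$L=K\cup P\cup(K\cap E_1)\{z,zz\}.$$

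\begin{Lem}\label{Lmatch}
The closed $1/3$-realizations of a matching instance are exactly the nonempty closed languages $N\subseteq P$ such that
\begin{enumerate}
\item $NE_{uc}\cap P\subseteq N$;
\item every string of $N$ matches some string of $K$; and
\item every string of $K$ is matched by some string of $N$.
\end{enumerate}
If $K$ is infinite, then $\ld^*\ge1/3$.
\end{Lem}
\begin{IEEEproof}
A closed controllable language containing $a\in E_1$ contains $azz$, and $d(azz,K)\ge1/4+1/8$. So for $\ld<3/8$ every closed $\ld$-realization lies in $P$. For closed $N\subseteq P$, controllability is condition 1).

For $s\in E_1^*$ and $t\in E_2^*$, each cost is $1/3$ or $1$. If $t$ matches $s$, then all costs are $1/3$ and $d(s,t)<1/3$. Otherwise, let $i$ be the first position of cost $1$. Then
\begin{equation}\label{first}
d(s,t)\ge\frac{1-2^{1-i}}3+2^{-i}=\frac13+\frac{2^{-i}}3.
\end{equation}
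Thus the two inclusions defining a $1/3$-realization are conditions 2) and 3). Finally, $d(s,P)\ge(1-2^{-l(s)})/3$ for $s\in K$, which gives the last assertion.
\end{IEEEproof}

The second lemma is a length-preserving, fixed-alphabet variant of known results \cite{F80,MY19}. We prove it by the usual numbering of tape cells.

\begin{Lem}\label{Lhard}
There is an alphabet $\Sigma$ for which the following problem is EXPSPACE-hard. Given DFAs for languages $L_1,\ldots,L_n$ over $\Omega=\Sigma\times\{0,1\}$, decide whether $\pi(\bigcap_iL_i)=\Sigma^*$, where $\pi$ erases the second component of each letter.
\end{Lem}
\begin{IEEEproof}
By padding, some deterministic one-tape Turing machine accepts an EXPSPACE-complete language and stays within $2^n-1$ cells on inputs of length $n\ge2$. Write its computation on $x=x_1\cdots x_n$ as an infinite word $\gamma_0\gamma_1\cdots$ over a fixed alphabet $\Delta$ disjoint from $\{0,1\}$. Each configuration has $2^n-1$ symbols and is preceded by $\sharp$, and a halting configuration is repeated forever.

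The prefix $\gamma_0\cdots\gamma_{2^n}$ belongs to $I_x=\sharp(\iota,x_1)x_2\cdots x_n\Box^*\sharp$, where $\iota$ is the initial state and $\Box$ is the blank. The rest is determined by a fixed rule $\gamma_{j+2^n}=f(\gamma_{j-1},\gamma_j,\gamma_{j+1})$ for $j\ge1$.

Let $\Sigma=\Delta\cup\{0,1\}$. Consider a word $\alpha_0\gamma_0\cdots\alpha_k\gamma_k$ with arbitrary $\gamma_j\in\Delta$ and addresses $\alpha_j\in\{0,1\}^n$, least significant bit first. Call it {\it well formed} if
\begin{itemize}
\item $\alpha_0=0^n$, and the address $0^n$ occurs at least twice;
\item the symbols $\gamma_j$, up to and including the second one with address $0^n$, spell a word of $I_x$; and
\item some $\gamma_j$ contains the accepting state.
\end{itemize}
No other word is well formed. An {\it error} in a well-formed word is either
\begin{itemize}
\item[(a)] a bit of some $\alpha_j$, $j<k$, at whose position $\alpha_{j+1}$ and $\alpha_j+1\bmod 2^n$ differ; or
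\item[(b)] a pair $\gamma_j,\gamma_{j'}$ with $1\le j<j'$ such that $\alpha_j=\alpha_{j'}$, exactly one of $\alpha_{j+1},\ldots,\alpha_{j'}$ is $0^n$, and $\gamma_{j'}\ne f(\gamma_{j-1},\gamma_j,\gamma_{j+1})$.
\end{itemize}
If there is no error (a), then $\alpha_j=j\bmod2^n$, and the address conditions in (b) say that $j'=j+2^n$. Hence a well-formed word without errors exists if and only if $x$ is accepted.

Regard the second component of a letter of $\Omega$ as a flag. Let $L_i$ contain all words $y$ for which $\pi(y)$ is not well formed. When $\pi(y)$ is well formed, let $y\in L_i$ in two cases: exactly one position is flagged and it is an error (a), or exactly two positions are flagged and they satisfy (b) with $\alpha_j=\alpha_{j'}$ weakened to equality of the $i$th bits.

A DFA for $L_i$ stores a bounded number of symbols and of counters of range $O(n)$, so it can be built in polynomial time. A word lies in all $L_i$ exactly when its projection is not well formed or its flags exhibit an error. Therefore $\pi(\bigcap_iL_i)=\Sigma^*$ if and only if $x$ is rejected. Since EXPSPACE is closed under complement, the lemma follows.
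\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Tcomp}]
For the upper bound, use Lemma \ref{Lball} to build a DFA for $B(K,\ld)$, and from it a DFA for $M=B(K,\ld)^\uparrow$. This takes exponential time. Apply the lemma again to $M$, without building the resulting automaton. One of its states can be stored, updated, and tested in exponential space. We can therefore guess a string of $K\backslash B(M,\ld)$ letter by letter. By (\ref{crit}) and Savitch's theorem, the problem is in EXPSPACE.

For the lower bound, take $L_1,\ldots,L_n$ as in Lemma \ref{Lhard}. Let $E_2=\Omega\cup\{p,g,u,v,o\}$, where only $u$ and $v$ are uncontrollable. Let $E_1$ consist of the following letters:
\begin{itemize}
\item each $\sigma\in\Sigma$, with $\rho(\sigma)=\{\sigma\}\times\{0,1\}$;
\item $p'$ and $g'$, with $\rho(p')=\{p\}$ and $\rho(g')=\{g\}$;
\item a copy $\hat e$ of each $e\in E_2\backslash\{o\}$, with $\rho(\hat e)=\{e,o\}$;
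\item $\check p$, with $\rho(\check p)=\{p,o\}$.
\end{itemize}
These data do not depend on the input. Form the matching instance with $K=K_1\cup K_2$, where
\begin{align*}
K_1&=\overline{(p')^n\Sigma^*g'},\\
K_2&=\overline{\{\check p^{\,i}\hat p^{\,n-i}\hat y\,\hat g\,\hat u^i\hat v:1\le i\le n,\ y\in L_i\}},\\
P&=o^*\cup\overline{\{p^nygu^iv:1\le i\le n,\ y\in\Omega^*\}}.
\end{align*}
The first $n$ letters of a string of $K_2$ determine $i$, so $K$ and $L$ have DFAs that can be built in polynomial time.

Suppose that $K$ is $1/3$-controllable, and let $N$ be a closed $1/3$-realization. Let $w\in\Sigma^*$. By Lemma \ref{Lmatch}, the string $(p')^nwg'$ is matched by some $p^nyg\in N$ with $\pi(y)=w$. Controllability gives $p^nygu^iv\in N$ for $1\le i\le n$. This string must match a string of $K$, necessarily one ending in $\hat v$, which forces $y\in L_i$. Thus $w\in\pi(\bigcap_iL_i)$.

Conversely, suppose that $\pi(\bigcap_iL_i)=\Sigma^*$, and put
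$$N=\{o^{l(s)}:s\in K_2\}\cup\overline{\{p^nygu^iv:1\le i\le n,\ y\in\textstyle\bigcap_jL_j\}}.$$
In $P$, uncontrollable events occur only after $g$, where $N$ retains all continuations. Every string of $N$ matches a string of $K_2$. The strings of $K_2$ are matched by the first part of $N$, and those of $K_1$ by the second. By Lemma \ref{Lmatch}, $N$ is a $1/3$-realization.
\end{IEEEproof}

We now let $\ld$ vary. The following example shows that the critical tolerance need not be feasible.

\begin{Eg}
Let $E=\{a,b,u\}$, $E_{uc}=\{u\}$, $L=u^*\cup a^*\cup a^*b$, and $K=a^*b$. Put $d(a,u)=1/3$ and $d(a,b)=d(u,b)=1$. As in (\ref{first}), $d(u^k,K)>1/3$ for all $k$, while $d(u^k,a^{k-1}b)=(1+2^{-k})/3$ for $k\ge1$. Every nonempty controllable language contains infinitely many strings $u^k$, so $K$ is not $1/3$-controllable. For $\ld>1/3$ and large $k_0$, however, $K\cup\{u^k:k\ge k_0\}$ is a $\ld$-realization. Thus $\ld^*=1/3$.
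\end{Eg}

Bisection with Theorem \ref{Tcomp} only approximates $\ld^*$. To find it exactly, we use the known device of describing sets of reals by automata on their expansions (see, e.g., \cite{BRW98}).

\begin{Thm}\label{Trat}
For a regular instance with rational $d$, the critical tolerance $\ld^*$ is rational. It can be computed exactly, and one can decide whether $K$ is $\ld^*$-controllable.
\end{Thm}
\begin{IEEEproof}
Choose $D$ from $d$ alone, and apply Lemma \ref{Lball} to $K$. For real $\ld$, consider the graph on $Q\times Y\times\mathbb N$ with edges
$$(q,y,i)\xrightarrow{e}(\delta(q,e),y',i+1),$$
where $\delta(q,e)$ is defined and $y'$ is the successor of $y$ on $(e,\beta_{i+1})$. The paths from the root $(q_0,y_\epsilon,0)$ are labelled by the strings of $L$. Call a node $(q,y,i)$ {\it good} if $y,\beta_{i+1},\ldots,\beta_{i+h}$ pass the test of Lemma \ref{Lball}. Then $t\in L$ leads to a good node exactly when $t\in B(K,\ld)$.

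We claim that $K$ is $\ld$-controllable if and only if some set $W$ of nodes satisfies the following:
\begin{enumerate}
\item $W$ contains the root and is closed under uncontrollable edges;
\item from every node of $W$, a path within $W$ reaches a good node;
\item every $s\in K$ is within distance $\ld$ of the label of a path within $W$ from the root to a good node.
\end{enumerate}
Given a $\ld$-realization $N$, the nodes reached by the strings of $\overline N$ form such a set. Conversely, given $W$, let $N$ be the set of labels of all paths within $W$ from the root to a good node. By 2), $\overline N$ is the set of labels of all paths within $W$ from the root. So $N$ is controllable by 1). It lies in $B(K,\ld)$, and 3) gives $K\subseteq B(N,\ld)$. This proves the claim.

The set $W$ is a finite tuple of subsets of $\mathbb N$. Strings, finite paths, runs of $H$, and finite sequences (\ref{reg}) are coded by tuples of finite subsets of $\mathbb N$. Their correctness, like the goodness of a node, is checked by conditions on boundedly many consecutive positions. Hence the claim yields an MSO formula that holds for $\beta(\ld)$ exactly when $K$ is $\ld$-controllable.

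The sequences $\beta(\ld)$ are $D0^\omega$ and those with $\beta_0<D$ and infinitely many zero bits. They form an MSO-definable set, on which the order of the reals is the lexicographic order. Being the greatest lower bound of a definable set is thus expressible, so $\beta(\ld^*)$ is the only solution of a formula that we can construct. By B\"uchi's theorem it is ultimately periodic and can be computed. Therefore $\ld^*=D^{-1}\sum_{i\ge0}2^{-i}\beta_i$ is a computable rational number. Theorem \ref{Tcomp} decides whether it is feasible.
\end{IEEEproof}

For closed specifications, $\ld^*$ is always feasible and is easy to approximate. For $t\in L$, put $c(t)=\sup\{d(w,K):w\in\{t\}^\downarrow\}$.

\begin{Prop}\label{Pmin}
Let $K$ be closed, and let $G$ and $d$ be arbitrary. Then $K$ is $\ld^*$-controllable, and
\begin{equation}\label{minimax}
\ld^*=\sup_{s\in K}\ \min_{t\in L,\ l(t)\le l(s)}\max\{d(s,t),c(t)\}.
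\end{equation}
For regular instances with closed $K$, rational $d$, and fixed $E$, one can compute $\ld^*$ within error $\eta>0$ in time polynomial in the input size and $1/\eta$.
\end{Prop}
\begin{IEEEproof}
Let $\mu$ be the right side of (\ref{minimax}). If $N$ is a closed $\ld$-realization, then each $s\in K$ has some $t\in N$ with $l(t)\le l(s)$ and $d(s,t)\le\ld$. Since $\{t\}^\downarrow\subseteq N$, also $c(t)\le\ld$. Hence $\mu\le\ld$. Conversely, choose a minimizer $t_s$ for each $s$. Then $\bigcup_{s\in K}\{t_s\}^\downarrow$ is a $\mu$-realization. So $\ld^*=\mu$, and this value is feasible.

Define $\mu_n$ by restricting $s$ in (\ref{minimax}), and $w$ in $c(t)$, to length at most $n$. Clearly $\mu_n\le\mu$. For arbitrary $s\in K$, use the minimizer that $\mu_n$ assigns to $s[n]$. By (\ref{trunc}), replacing $s[n]$ by $s$, or $w[n]$ by $w$, increases a distance by at most $2^{-n}$. Thus $\mu\le\mu_n+2^{-n}$. As $K$ is closed, $\mu_n$ can be found by examining only strings of $E^{\le n}$. It suffices to take the least $n\ge0$ with $2^{-n}\le\eta$.
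\end{IEEEproof}

\section{Optimality of Finite-State Realizations}
In this section $K$ is closed. For closed $\ld$-realizations $N\ne N'$, we say that $N'$ {\it dominates} $N$ if
$$N'\cap K\supseteq N\cap K\quad\mbox{and}\quad N'\backslash K\subseteq N\backslash K.$$
A closed $\ld$-realization that is not dominated is {\it Pareto optimal}. The following problem was posed in \cite{CY06}.

{\it Optimal Control Problem (OCP):} Given $K$ and $\ld$, find a supervisor $S$ such that $L(S/G)$ is a Pareto optimal $\ld$-realization of $K$.

By \cite[Theorem 5]{CY06}, OCP is solvable exactly when $K$ is $\ld$-controllable. Our main theorem describes the supervisors that are needed to solve it.

\begin{Thm}\label{Tmain}
Let $G$ be finite, and let $K$ be closed and accepted by a DFA $H$ with $h$ states.

1) OCP has no solution for $\ld<\ld^*$.

2) Let $\ld>\ld^*$ and $n=\lceil\log_2(1/(\ld-\ld^*))\rceil$. Then OCP has a finite-state solution with at most
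$$2|Q|(h+1)+\sum_{i=0}^{n-1}|E|^i$$
states. Here $d$ and $\ld$ may be real. If they are rational, such a solution can be computed.

3) If $d$ is rational and $\ld=\ld^*$, then OCP has a solution $S$ that is a computable function. A program for $S$ can be obtained from the instance.

4) For $\ld=\ld^*$, OCP need not have a finite-state solution. For instances with rational $d$, deciding whether it has one is r.e.-complete. This holds even for one fixed choice of $E$, $E_{uc}$, and $d$, and for instances with $\ld^*=1/3$.
\end{Thm}

For fixed $E$, the bound in 2) is polynomial in $|Q|$, $h$, and $1/(\ld-\ld^*)$. We prepare the proof with three lemmas. The first is a test for optimality.

\begin{Lem}\label{Ltest}
A closed $\ld$-realization $N$ is Pareto optimal if and only if

(P1) $(K\cup N)^\uparrow=N$, and

(P2) no $t\in N\backslash K$ ending in a controllable event satisfies $K\subseteq B(N\backslash tE^*,\ld)$.

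For regular instances with rational $d$ and $\ld$, it is decidable whether a given regular language is a Pareto optimal $\ld$-realization.
\end{Lem}
\begin{IEEEproof}
If (P1) fails, then $(K\cup N)^\uparrow$ dominates $N$. If (P2) fails at $t$, then $N\backslash tE^*$ is a closed $\ld$-realization. It dominates $N$, because $tE^*\cap K=\emptyset$.

Conversely, suppose that (P1) holds and $N'$ dominates $N$. Then $N'\subseteq(K\cup N)^\uparrow=N$, so $N'\cap K=N\cap K$. A shortest $t\in N\backslash N'$ therefore lies outside $K$. It ends in a controllable event, since $N'$ is nonempty, closed, and controllable. As $N'\subseteq N\backslash tE^*$, condition (P2) fails.

For regular $N$, being a closed $\ld$-realization and (P1) are inclusions between regular languages, which are computable by Lemma \ref{Lball}. Condition (P2) is an MSO sentence, since $d(s,t)\le\ld$ is expressed by (\ref{reg}) with $\beta_i=0$ for $i\ge1$.
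\end{IEEEproof}

Next we encode graphs as control problems. Fix a finite nonempty set $J$ of {\it sorts} and a nonempty alphabet $\Sigma$. Consider an undirected loopless graph whose vertices are the pairs $(j,v)$ with $j\in J$ and $v\in V_j\subseteq\Sigma^*$. Call it {\it admissible} if
\begin{itemize}
\item every $V_j$ is regular, and adjacency between any two sorts, equal or not, is an automatic relation; and
\item whenever $(j,v)$ and $(j,w)$ are adjacent, $l(v)=l(w)$, and $v,w$ are the only words $x\in V_j$ of this length with $x_i\in\{v_i,w_i\}$ for all $i$.
\end{itemize}
A vertex set $C$ is {\it regular} if each $C_j=\{v:(j,v)\in C\}$ is regular.

\begin{Lem}\label{Lgraph}
From an admissible graph one can compute a regular matching instance with $\ld^*=1/3$ that has the following property: OCP has a finite-state solution at $\ld=1/3$ if and only if the graph has a regular maximal independent set. The data $E$, $E_{uc}$, and $d$ depend only on $J$ and $\Sigma$.
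\end{Lem}
\begin{IEEEproof}
Take new symbols $g$ and $\diamond$, and let $E_2=J\times(\Sigma\cup\{g,\diamond\})$. A superscript $(j)$ denotes the copy of a word or language in sort $j$. In $E_2$, only the events $g^{(j)}$ are controllable. For a vertex set $C$, put
$$N_C=\bigcup_{j\in J}\big(\Sigma^*\cup C_j\,g\,{\diamond}^*\big)^{(j)}.$$
Let $P$ be $N_C$ for the set $C$ of all vertices. The nonempty closed sublanguages of $P$ that satisfy 1) of Lemma \ref{Lmatch} are precisely the languages $N_C$.

Let $E_1$ have one letter $[A]$ for each $A\subseteq E_2$, with $\rho([A])=A$. For an edge between $(j,v)$ and $(k,w)$, pad $vg$ and $wg$ with $\diamond$ to length $m=1+\max\{l(v),l(w)\}$. Let $t$ and $t'$ be the resulting words in sorts $j$ and $k$. The {\it edge string} is
$$[\{t_1,t'_1\}]\cdots[\{t_m,t'_m\}].$$
Let $K$ be the union of $[E_2]^*$ and the closure of the set of edge strings. It is effectively regular, since adjacency is automatic.

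Every string of $P$ matches a string of $[E_2]^*$. Conversely, each string of $[E_2]^*$ is matched in $N_\emptyset$. So is each proper prefix of an edge string, by a prefix of the longer of $v^{(j)}$ and $w^{(k)}$.

A full edge string is matched in $P$ by $t$ and $t'$ only. For $j\ne k$, this holds because a string of $P$ uses a single sort. For $j=k$, a matching string is $(xg)^{(j)}$ with $x\in V_j$ and $x_i\in\{v_i,w_i\}$, and admissibility applies.

By Lemma \ref{Lmatch}, the closed $1/3$-realizations are therefore the languages $N_C$ with $C$ a vertex cover, and $\ld^*=1/3$. Since $N_C\cap K=\{\epsilon\}$ for all $C$, the language $N_C$ is Pareto optimal exactly when $C$ is a minimal vertex cover. This means that the complement of $C$ is a maximal independent set. Finally, $N_C$ is regular exactly when $C$ is.
\end{IEEEproof}

Let $Z$ be the set of binary words with an even number of ones. Let $\Gamma$ be the graph on $Z$ that joins words of equal length differing in exactly two positions. Changing just one of these positions gives a word outside $Z$, so $\Gamma$ is admissible with one sort. Its independent sets are error-detecting languages, whose maximality is studied in \cite{KK05}. We need only the following elementary fact.

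\begin{Lem}\label{Lcode}
No maximal independent set of $\Gamma$ is regular.
\end{Lem}
\begin{IEEEproof}
Let $I$ be an independent set accepted by a complete DFA. Choose $k\ge1$ such that $0^k$ and $0^{2k}$ induce the same map on its states. Then $x=0^k10^{2k}$ and $x'=0^{2k}10^k$ also induce the same map, and they differ in exactly two positions. No word of $I$ has $x$ as a factor, since replacing that factor by $x'$ would give an adjacent word of $I$. But $x^4\in Z$, and both $x^4$ and all its neighbors have $x$ as a factor. Hence $I\cup\{x^4\}$ is a larger independent set.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Tmain}]
1) This is immediate from the definition of $\ld^*$.

2) Let $T=(L\cap E^{\le n})^\downarrow$. It consists of the strings of $L$ in which all events after the $n$th are uncontrollable. Let $\mathscr R$ be the class of closed $\ld$-realizations contained in $K\cup T$.

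This class is not empty. Indeed, Proposition \ref{Pmin} provides a closed $\ld^*$-realization $N^*$. The language $N^*\cap T$ is closed and controllable, lies in $B(K,\ld)$, and contains $t[n]$ for every $t\in N^*$. If $d(s,t)\le\ld^*$, then $d(s,t[n])\le\ld^*+2^{-n}\le\ld$. So $N^*\cap T\in\mathscr R$.

Every $M\in\mathscr R$ satisfies $M\cap T=(M\cap E^{\le n})^\downarrow$, and hence
$$M\backslash K=(M\cap E^{\le n})^\downarrow\backslash K.$$
Thus $M\backslash K$ takes only finitely many values. Choose $M\in\mathscr R$ for which it is minimal under inclusion. Put $F=M\cap E^{\le n}$ and
$$N=(K\cup M)^\uparrow=(K\cup F^\downarrow)^\uparrow.$$
This enlargement is the first step of the procedure in \cite{CY06}, which goes back to \cite{CL91}. Since $M\subseteq N\subseteq K\cup M$, the language $N$ is a closed $\ld$-realization with $N\backslash K=M\backslash K$.

Suppose that $N'$ dominates $N$. Then $N'\subseteq K\cup M$, so $N'\in\mathscr R$ and $N'\subseteq N$. The former gives $N'\backslash K=N\backslash K$ by minimality, and the latter gives $N'\cap K=N\cap K$. Hence $N'=N$, a contradiction. So $N$ is Pareto optimal.

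To count states, note that for $l(t)\ge n$ we have $te\in F^\downarrow$ if and only if $t\in F^\downarrow$, $e\in E_{uc}$, and $te\in L$. We can therefore build a DFA that generates $L$ and accepts $K\cup F^\downarrow$ as follows. It stores $t$ itself while $l(t)<n$. Afterwards it stores the state of $G$, the state of $H$ or a dump state, and one bit for membership in $F^\downarrow$. Deleting the states from which a nonaccepting state is reached by a string of $E_{uc}^*$ leaves a generator of $N$. This proves the bound.

For rational data, we enumerate DFAs in order of size and test each by Lemma \ref{Ltest}. The search stops within the bound.

3) By Theorem \ref{Trat} and Proposition \ref{Pmin}, $\ld=\ld^*$ is a computable rational number and is feasible. So $N_0=B(K,\ld)^\uparrow$ is an effectively regular closed $\ld$-realization. List the strings of $L\backslash K$ that end in a controllable event as $t_1,t_2,\ldots$, in order of nondecreasing length. Define
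$$N_j=\begin{cases}
N_{j-1}\backslash t_jE^*,&\mbox{if }K\subseteq B(N_{j-1}\backslash t_jE^*,\ld),\\
N_{j-1},&\mbox{otherwise,}
\end{cases}$$
and let $N=\bigcap_jN_j$. Each $N_j$ is a closed $\ld$-realization containing $N_0\cap K$. By Lemma \ref{Lball}, a DFA for it can be computed.

Given $k$, only the finitely many steps with $l(t_j)\le k$ affect strings of $E^{\le k}$. Hence $N\cap E^{\le k}=N_j\cap E^{\le k}$ for an index $j$ computable from $k$, and membership in $N$ is decidable. Each $s\in K$ is within distance $\ld$ of a string of $N_j\cap E^{\le l(s)}$ for every $j$, so $K\subseteq B(N,\ld)$. Being an intersection of closed controllable languages, $N$ is closed and controllable. It is thus a closed $\ld$-realization.

We have $(K\cup N)^\uparrow\subseteq N_0\cap(K\cup N)=N$, which gives (P1). If (P2) failed at $t_j\in N$, then $K\subseteq B(N_{j-1}\backslash t_jE^*,\ld)$, and $t_j$ would have been removed. By Lemma \ref{Ltest}, the computable supervisor $S(t)=E_{uc}\cup\{e:te\in N\}$ solves OCP.

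4) Lemmas \ref{Lgraph} and \ref{Lcode} give an instance without a finite-state solution. The instances that have one are r.e., since we can compute $\ld^*$ and test all DFAs by Lemma \ref{Ltest}.

For hardness, let $(U,R)$, with $U\subseteq\{0,1\}^*$, be an instance of regular $2$-colorability. The idea is to attach copies of $\Gamma$ to each vertex, so that leaving a vertex uncolored destroys regularity.

Take $\Sigma=\{0,1,\#\}$ and $J=\{1,2\}\times\{0,1,\star\}$. The vertices are $(i,a,v)$ and $(i,\star,v\#w)$, where $i\in\{1,2\}$, $a\in\{0,1\}$, $v\in U$, and $w\in Z$. Join
\begin{itemize}
\item[(i)] $(1,a,v)$ to $(2,1-a,v)$;
\item[(ii)] $(1,a,v)$ to $(2,a,v')$, whenever $(v,v')\in R$;
\item[(iii)] $(i,a,v)$ to $(i,\star,v\#w)$;
\item[(iv)] $(i,\star,v\#w)$ to $(i,\star,v\#w')$, whenever $w$ and $w'$ are adjacent in $\Gamma$.
\end{itemize}
All these relations are automatic. Only (iv) joins vertices of the same sort, so the graph is admissible because $\Gamma$ is. By Lemma \ref{Lgraph}, it suffices to show that it has a regular maximal independent set exactly when $(U,R)$ has a regular $2$-coloring.

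Given a regular $2$-coloring $\chi$, the set $I=\{(i,\chi(v),v):i\in\{1,2\},\ v\in U\}$ is regular and independent. Every other vertex has a neighbor in $I$ by (i) or (iii), so $I$ is maximal.

Conversely, let $I$ be a regular maximal independent set, and fix $i$ and $v$. Suppose that neither $(i,0,v)$ nor $(i,1,v)$ is in $I$. These are the only outside neighbors of the copy $\{(i,\star,v\#w):w\in Z\}$ of $\Gamma$. Then $\{w:(i,\star,v\#w)\in I\}$ is a maximal independent set of $\Gamma$. It is also a quotient of a regular language, contrary to Lemma \ref{Lcode}.

So for all $i$ and $v$, some $(i,a,v)$ belongs to $I$. If $(1,a,v)\in I$, then (i) forces $(2,a,v)\in I$, and in turn $(1,1-a,v)\notin I$. Hence each $v$ has a unique color $\chi(v)$ with $(1,\chi(v),v)\in I$, and $(2,\chi(v),v)\in I$ as well. The color classes are regular because $I$ is, and (ii) shows that $\chi(v)\ne\chi(v')$ for $(v,v')\in R$. As $J$ and $\Sigma$ are fixed, so are $E$, $E_{uc}$, and $d$.
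\end{IEEEproof}

\section{Illustrative Example}
We exhibit both sides of Theorem \ref{Tmain} on a plant with eight events. A source emits uncontrollable bits. After a history of even parity, the supervisor may permit a controllable check $g$, which ends the run. Thus
$$E_2=\{0,1,g\},\qquad P=\{0,1\}^*\cup Zg.$$
Let $E_1=\{\hat0,\hat1,\hat g,\star\}$, with $\rho(\hat e)=\{e\}$ and $\rho(\star)=\{0,1\}$. Let $K$ be the closure of the set of strings $s\hat g$, where $s\in\{\hat0,\hat1,\star\}^*$ contains exactly two letters $\star$. Consider the matching instance $(K,P)$. Informally, whenever all but two bits of a history are prescribed, the check should be available after some completion.

Write $N_C=\{0,1\}^*\cup Cg$ for $C\subseteq Z$. A string $s\hat g\in K$ is matched in $P$ by exactly two strings $wg$ and $w'g$. The pairs $\{w,w'\}$ obtained in this way are the edges of $\Gamma$. By Lemma \ref{Lmatch}, the closed $1/3$-realizations are the languages $N_C$, where $C$ is a vertex cover of $\Gamma$ that omits the isolated vertices $\epsilon$ and $0$. In particular, $\ld^*=1/3$.

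This tolerance is achieved by a finite-state supervisor, namely the one that permits $g$ once two bits have been emitted. A Pareto optimal supervisor, however, must use a minimal cover. By Lemma \ref{Lcode}, no such supervisor is finite-state.

Now take $\ld_k=1/3+2^{-k}/6$ with $k\ge3$. Since $\ld_k<3/8$, closed $\ld_k$-realizations still have the form $N_C$. Consider $s\hat g\in K$ with $l(s)=m$.
\begin{itemize}
\item If $m\ge k$, take a bit string of length $m+1$ whose first $m$ bits match $s$. Its distance from $s\hat g$ is $1/3+2^{-m}/6\le\ld_k$, so no check is needed.
\item If $m<k$, then by (\ref{first}) every string of $P$ within distance $\ld_k$ of $s\hat g$ has a prefix that matches $s\hat g$.
\end{itemize}
Hence the Pareto optimal $\ld_k$-realizations are the languages $N_C$ with $C$ a minimal vertex cover of the finite subgraph of $\Gamma$ on the words shorter than $k$. All of them are regular. So every solution of OCP is finite-state at each $\ld_k$, and none is at the limit $\ld^*$.

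\section{Conclusion and Discussion}
For regular instances with rational data, we have determined the complexity of $\ld$-controllability and shown that the critical tolerance can be computed exactly. This supplies, for regular languages, the algorithm requested in \cite{CY06}. For closed specifications, we have also made the existence theorem for Pareto optimal supervisors effective. Finite memory suffices at every feasible tolerance except possibly the least one, where its sufficiency is undecidable.

Some questions remain. We have not determined the complexity of computing $\ld^*$ exactly, nor whether the dependence on $1/(\ld-\ld^*)$ in Theorem \ref{Tmain} is the best possible. Our exact algorithms rely on the weights $2^{-i}$ and on the rationality of $d$. Finally, all supervisors here observe every event, and Theorem \ref{Tmain} assumes a closed specification. Partial observation and Pareto optimal nonblocking control are left for further study.

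\end{document}
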